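\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\allowdisplaybreaks

\DeclareMathOperator{\Prob}{\mathsf P}
\DeclareMathOperator{\ME}{\mathsf E}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\sech}{sech}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\e}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\der}{\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\Xobs}{X^{\rm obs}}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}

\title{Identifiability of multiple logistic regression with Berkson error:
the exact number of design points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study logistic regression with $d$ regressors and a Gaussian Berkson
error, in the functional and in the structural setting. For $d=1$ and unknown
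error variance, Shklyar proved that four design points identify the regression
coefficients.

We find the exact number of points in every dimension. If the error covariance
is unknown, then the smallest identifying design has $2d+2$ points, although
the model has only $d+2$ effective parameters. The vertices of a simplex,
together with one point in the vertical angle at each vertex, always suffice,
and no set of $2d+1$ points does. For $d\ge2$, almost every design of $N$
points is identifying if and only if $N\ge2d+5$. For a known nonzero
covariance, the two numbers are $d+1$ and $2d+3$.

Sufficiency of $2d+2$ points comes from a maximum principle. Necessity comes
from Borsuk's theorem and an approximate reflection symmetry of the smoothed
logistic function.
\end{abstract}

\noindent\textbf{Keywords:} logistic regression, errors in variables, Berkson
model, identifiability, Borsuk--Ulam theorem, Mordell integral.

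\noindent\textbf{MSC:} 62J12, 62K99.

\section{Introduction}

\paragraph{Statistical model}
In the $i$th trial, a surrogate regressor $\Xobs_i\in\R^d$ and a response
$Y_i\in\{0,1\}$ are recorded. The response depends on the hidden regressor
$X_i=\Xobs_i+U_i$, whose error $U_i\sim N(0,\Sigma)$ is independent of
$\Xobs_i$:
\[
\Prob\bigl(Y_i=1\bigm|\Xobs_i,X_i\bigr)=\Lambda(\beta_0+\beta^\top X_i),
\qquad \Lambda(t)=\frac{\e^t}{1+\e^t}.
\]
The trials are independent. We want to recover
$\vec\beta=(\beta_0,\beta)\in\R^{d+1}$. The positive semidefinite matrix
$\Sigma$ is either given or a nuisance parameter.

In the functional model the $\Xobs_i$ are constants, and the \emph{design} $D$
is the set of their values. In the structural model they are i.i.d., and $D$
is the support of their distribution. Identifiability is always meant
globally: a quantity is identifiable if it agrees for any two parameter values
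that give the same distribution of the observations.

\paragraph{Overview}
Binary regression with Berkson error was studied by Burr \cite{Burr}. With the
probit link the error merely rescales $\vec\beta$, so identifiability is lost
when the error variance is unknown. K\"uchenhoff \cite{Kuech} treated logistic
regression with classical error and a normal regressor. General background is
in Carroll et al.\ \cite{CRSC}. Duan et al.\ \cite{Duan} characterized global
identifiability on product designs for a different model, in which the
responses are misclassified.

The closest work is that of Shklyar, for $d=1$. Two design points suffice if
the error variance is known \cite{Sh12,Sh15}, and four suffice if it is
unknown \cite[Theorems 5 and 6]{Sh15}. The necessity of four points is not
addressed in \cite{Sh15}. One can apply that paper's argument along $d$ lines
through a common point of $\R^d$, at the price of $3d+1$ points. A general
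theorem of Sontag \cite{Sontag} says that $2r+1$ generic experiments are
enough for an analytic model with $r$ parameters. It does not tell whether a
particular model needs that many, and for $d=1$ ours does not.

We prove that the following numbers are exact (in the lower left entry,
$\Sigma\ne0$).
\begin{center}
\begin{tabular}{lcc}
\hline
 & $\Sigma$ known & $\Sigma$ unknown\\
\hline
Least size of an identifying design, $d\ge1$ & $d+1$ & $2d+2$\\
Least size at which almost every design identifies, $d\ge2$
 & $2d+3$ & $2d+5$\\
\hline
\end{tabular}
\end{center}
The main result is the entry $2d+2$ (Theorem~\ref{thm:main}). For $d=1$ its
first part is Shklyar's theorem, and its second part is the converse. The
upper bounds in the last row are instances of Sontag's principle; what is new
there is that they cannot be lowered. The only substantial fact that we take
from \cite{Sh15} is Lemma~\ref{lem:sh} below.

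\section{The smoothed logistic function}

In the notation of \cite{Sh15}, put
\[
L_0(t,v)=\ME\Lambda(t+\xi),\quad \xi\sim N(0,v),\qquad
L_k(t,v)=\frac{\partial^k}{\partial t^k}L_0(t,v).
\]
These functions are smooth on $\R\times[0,\infty)$ and satisfy
$\partial L_k/\partial v=\frac12L_{k+2}$. Moreover, $L_0(\cdot,v)$ is the
distribution function of a symmetric law with positive density; see
\cite[Appendix A]{Sh15}. Hence, for $v_1,v_2\ge0$, the equation
\[
L_0\bigl(h_{v_1,v_2}(t),v_2\bigr)=L_0(t,v_1)
\]
defines a smooth, odd, increasing bijection $h_{v_1,v_2}$ of $\R$, which is
jointly continuous in $(t,v_1,v_2)$.

\begin{lemma}[{\cite[Lemma 3]{Sh15}}]\label{lem:sh}
If $0\le v_1<v_2$ and $h=h_{v_1,v_2}$, then $\sign h''(t)=-\sign t$. Thus
$h'(t)$ is a strictly decreasing function of $|t|$.
\end{lemma}

To a parameter value we attach the affine function
$\ell(x)=\beta_0+\beta^\top x$ and the number $v=\beta^\top\Sigma\beta$. Then
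\[
\Prob\bigl(Y_i=1\bigm|\Xobs_i=x\bigr)=L_0(\ell(x),v).
\]
This is continuous in $x$. So, in both models, two parameter values give the
same distribution of the observations if and only if
\begin{equation}\label{eq:same}
L_0(\ell_1(x),v_1)=L_0(\ell_2(x),v_2)\quad\text{for all }x\in D,
\end{equation}
that is, if and only if $\ell_2=h_{v_1,v_2}\circ\ell_1$ on $D$. We call $D$
\emph{identifying} if \eqref{eq:same} forces $\ell_1=\ell_2$ and $v_1=v_2$. In
other words, both $\vec\beta$ and $\beta^\top\Sigma\beta$ are identifiable.

\begin{lemma}\label{lem:basic}
If $D$ lies in an affine hyperplane, then $\vec\beta$ is not identifiable.
Otherwise, under \eqref{eq:same}, the equalities $\ell_1=\ell_2$ and $v_1=v_2$
are equivalent. Consequently, $D$ is identifying if and only if $\vec\beta$ is
identifiable.
\end{lemma}

\begin{proof}
In the first case, take $\ell_2=0$ and a nonzero $\ell_1$ vanishing on $D$.
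Both sides of \eqref{eq:same} equal $1/2$.

In the second case, an affine function is determined by its values on $D$, so
$v_1=v_2$ implies $\ell_1=\ell_2$. For the converse, let $v>0$ and let
$\varphi_v$ be the $N(0,v)$ density. The expression
\[
2\,\frac{\partial L_0}{\partial v}(t,v)=L_2(t,v)
=\int_0^\infty\Lambda''(s)\bigl(\varphi_v(t-s)-\varphi_v(t+s)\bigr)\,\der s
\]
has the sign of $-t$. Therefore, if $\ell_1=\ell_2$ and $v_1\ne v_2$, then
$\ell_1$ vanishes on $D$ and hence everywhere. But then $v_1=v_2=0$, a
contradiction.
\end{proof}

\section{Identifiability when $\Sigma$ is known}

Choose nonzero pairwise orthogonal eigenvectors $e_1,\dots,e_d$ of $\Sigma$,
of arbitrary lengths. Then $\Sigma=\sum_j\lambda_je_je_j^\top$ with some
$\lambda_j\ge0$.

\begin{thm}\label{thm:known}
Let $\Sigma$ be known. A design that contains $a,a+e_1,\dots,a+e_d$ for some
$a\in\R^d$ is identifying. No design with at most $d$ points is identifying.
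\end{thm}

\begin{proof}
The second claim follows from Lemma~\ref{lem:basic}. For the first one, it is
enough to exclude \eqref{eq:same} with $v_1<v_2$. By Lemma~\ref{lem:sh}, the
function $h_{v_1,v_2}$ is Lipschitz with constant
$\kappa=h_{v_1,v_2}'(0)=L_1(0,v_1)/L_1(0,v_2)$. Hence
\[
v_2=\sum_j\lambda_j\bigl(\ell_2(a+e_j)-\ell_2(a)\bigr)^2
\le\kappa^2\sum_j\lambda_j\bigl(\ell_1(a+e_j)-\ell_1(a)\bigr)^2=\kappa^2v_1 ,
\]
that is, $\sqrt{v_2}\,L_1(0,v_2)\le\sqrt{v_1}\,L_1(0,v_1)$. This is impossible,
because the function
\[
\sqrt v\,L_1(0,v)=\frac1{\sqrt{2\pi}}\int_\R\Lambda'(s)\,\e^{-s^2/(2v)}\,\der s,
\]
which vanishes at $v=0$, is strictly increasing.
\end{proof}

Below, a design $\{x_1,\dots,x_N\}$ is regarded as a point of $\R^{dN}$, and
``almost every'' refers to Lebesgue measure.

\begin{thm}\label{thm:known-gen}
Let $d\ge2$ and let $\Sigma\ne0$ be known. If $N\ge2d+3$, then almost every
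design of $N$ points is identifying. If $N\le2d+2$, then there is a nonempty
open set of designs of $N$ points that are not identifying.
\end{thm}

\begin{proof}
Apply Lemma~\ref{lem:sontag} with $r=d+1$ to
$\ME\Lambda(\beta_0+\beta^\top(x+U_1))$. This function is smooth in
$(x,\vec\beta)$. It is analytic in $x$, since $\Lambda$ is bounded and
holomorphic in the strip $|\operatorname{Im}t|<\pi/2$. Thus, for $N\ge2d+3$
and almost every design, \eqref{eq:same} extends from $D$ to $\R^d$. The set
$\R^d$ is identifying by Theorem~\ref{thm:known}.

For the second claim, take $v_1,v_2$ from Lemma~\ref{lem:indep}. The nonempty
open cone $\{\beta:\beta^\top\Sigma\beta>0\}$ contains two linearly independent
vectors. By rescaling them, we get $\ell_1,\ell_2$ with linearly independent
slopes for which $\beta^\top\Sigma\beta$ equals $v_1$ and $v_2$, respectively.

Regard the difference $G$ of the two sides of \eqref{eq:same} as a function of
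$x$ and of the $2d+2$ coefficients of $\ell_1,\ell_2$. The map
$(\ell_1,\ell_2)\mapsto(\ell_1,v_1,\ell_2,v_2)$ has an injective differential.
So, by Lemma~\ref{lem:indep}, the derivatives of $G$ in these $2d+2$
coefficients are linearly independent functions on $\Gamma=\{x:G=0\}$. We can
therefore choose $x_1,\dots,x_{2d+2}\in\Gamma$ at which the matrix of their
values is nonsingular.

By the implicit function theorem, for every design near $(x_1,\dots,x_{2d+2})$
the system \eqref{eq:same} has a solution near $(\ell_1,\ell_2)$, and its two
components are still different. For smaller $N$, delete points; a coordinate
projection maps open sets to open sets.
\end{proof}

\section{Identifiability when $\Sigma$ is unknown}

Let $a_0,\dots,a_d\in\R^d$ be affinely independent, and let
\begin{equation}\label{eq:star}
b_i=a_i+\sum_{j\ne i}t_{ij}(a_i-a_j),\qquad t_{ij}>0,\quad i=0,\dots,d.
\end{equation}
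Thus $b_i$ is any interior point of the angle vertically opposite to the angle
of the simplex at $a_i$. We call the $2d+2$ points $a_i,b_i$ a \emph{star}.
Stars form an open set of designs. On the line, any four distinct points form
a star, with $b_0<a_0<a_1<b_1$.

\begin{lemma}\label{lem:star}
Let $0\le v_1<v_2$ and $h=h_{v_1,v_2}$. If two affine functions satisfy
$\ell_2=h\circ\ell_1$ on a star, then both are constant.
\end{lemma}

\begin{proof}
Put $u_j=\ell_1(a_j)$ and choose $i$ with the largest $|u_i|$. Since $h$ is
odd, we may change the signs of both functions and assume that $u_i\ge0$. All
terms of $s=\sum_{j\ne i}t_{ij}(u_i-u_j)$ are nonnegative, and
$\ell_1(b_i)=u_i+s$. Applying $\ell_2$ to \eqref{eq:star}, we get
\[
h(u_i+s)-h(u_i)=\sum_{j\ne i}t_{ij}\bigl(h(u_i)-h(u_j)\bigr)\ge h'(u_i)\,s,
\]
because $h'\ge h'(u_i)$ on $[-u_i,u_i]$ by Lemma~\ref{lem:sh}. By the same
lemma, $h'<h'(u_i)$ on $(u_i,\infty)$. Hence $s=0$, and all $u_j$ are equal.
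So $\ell_1$ and $\ell_2$ are constant on the vertices of the simplex, and
therefore everywhere.
\end{proof}

From now on, a function of one variable acts on vectors coordinatewise, and
$\one=(1,\dots,1)$. A \emph{partition subspace} of $\R^N$ consists of all
vectors that are constant on each block of a given partition of
$\{1,\dots,N\}$. Its dimension is the number of blocks.

\begin{lemma}\label{lem:exist}
Let $V\subset\R^N$ be a linear subspace of dimension $d+1\ge2$ that contains
$\one$, and let $N\le2d+1$. Then there exist $u\in V\setminus\R\one$ and
distinct positive numbers $v_1,v_2$ such that $h_{v_1,v_2}(u)\in V$.
\end{lemma}

\begin{proof}
The idea is that $h_{v,0}$ is odd about $0$, while about $-v/2$ it is very
nearly even, up to an affine term. The two symmetries will give one map both
an odd and an even degree.

Assume, on the contrary, that
\begin{equation}\label{eq:rigid}
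h_{v_1,v_2}(u)\notin V\quad\text{for all }u\in V\setminus\R\one
\text{ and all distinct }v_1,v_2>0.
\end{equation}
Put $W=\{w\in V:\sum_iw_i=0\}$, so that $\dim W=d$.

1) \emph{Every partition subspace $E$ satisfies}
\begin{equation}\label{eq:sparse}
2\dim(V\cap E)\le\dim E+1.
\end{equation}
Let $p=\dim(V\cap E)$; we may assume that $p\ge2$. The function $h_{1,2}$
induces a continuous odd map from the unit sphere of the $(p-1)$-dimensional
space $W\cap E$ to the quotient $E/(V\cap E)$. By \eqref{eq:rigid}, this map
has no zeros. The Borsuk--Ulam theorem gives $\dim E-p\ge p-1$, which is
\eqref{eq:sparse}.

Taking $E=\R^N$, we see that $N=2d+1$. Fix a linear map $T:\R^N\to\R^d$ with
kernel $V$.

2) \emph{Approximation by an even map.} For $c\in\R^n$, write
$g_c(z)=\sum_{j=1}^nc_jz^{2j}$. In view of \eqref{eq:sparse},
Lemma~\ref{lem:key} provides an integer $n$ and a nonzero polynomial $Q$. Let
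$c(v)\in\R^n$ be the bounded function given for this $n$ by
Lemma~\ref{lem:sym}. Define $r=r(v)$ by $r^{2n+1}=\e^{-v/8}$, and let
$S=\{w\in W:|w|=r\}$. Since $T\one=0$ and $Tw=0$, the two lemmas give, for
$w\in S$,
\begin{gather*}
\bigl|Th_{v,0}(w-\tfrac v2\one)-Tg_{c(v)}(w)\bigr|\le Cr^{2n+1},\\
|Tg_{c(v)}(w)|\ge C^{-1}|Q(c(v))|\,r^{2n}-r^{2n+1},
\end{gather*}
where $C$ does not depend on $v$. By the last assertion of
Lemma~\ref{lem:sym}, there are arbitrarily large $v$ with
$|Q(c(v))|\ge r^{1/2}$. Fix a large enough $v$ of this kind. Then
\begin{equation}\label{eq:close}
\bigl|Th_{v,v'}(w-\tfrac v2\one)-Tg_{c(v)}(w)\bigr|<|Tg_{c(v)}(w)|,
\qquad w\in S,
\end{equation}
holds for $v'=0$. As $S$ is compact, it also holds for some $v'\in(0,v)$,
which we fix.

3) \emph{The degree.} By \eqref{eq:rigid}, the maps
\[
F_a(w)=Th_{v,v'}(w-a\one),\qquad 0\le a\le v/2,
\]
form a homotopy of maps $S\to\R^d\setminus\{0\}$. The map $F_0$ is odd. By
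\eqref{eq:close}, the straight-line homotopy from $F_{v/2}$ to the even map
$w\mapsto Tg_{c(v)}(w)$ also avoids $0$. After normalization, we obtain an odd
and an even smooth map between $(d-1)$-dimensional spheres that are homotopic.

For $d\ge2$, the odd map has odd degree by Borsuk's theorem
\cite[Proposition 2B.6]{Hatcher}. The even map has even degree, since the
preimages of a regular value come in antipodal pairs. For $d=1$, the spheres
have two points, the odd map is a bijection, and the even map is constant. In
either case the two maps cannot be homotopic.
\end{proof}

\begin{thm}\label{thm:main}
Let $d\ge1$ and let $\Sigma$ be unknown. The following holds in the functional
model and in the structural model.
\begin{enumerate}
\item[\rm1)] If the design contains a star, then $\vec\beta$ and
$\beta^\top\Sigma\beta$ are identifiable.
\item[\rm2)] If the design has at most $2d+1$ points, then $\vec\beta$ is not
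identifiable, even when it is known that $\Sigma=\tau^2I$ for some $\tau^2>0$.
\end{enumerate}
In particular, the smallest identifying design has exactly $2d+2$ points.
\end{thm}

\begin{proof}
1) Suppose that \eqref{eq:same} holds with $v_1<v_2$. By Lemma~\ref{lem:star},
the slope of $\ell_2$ is zero. Then $v_2=0$, a contradiction. By symmetry,
\eqref{eq:same} implies $v_1=v_2$, and Lemma~\ref{lem:basic} gives
$\ell_1=\ell_2$.

2) Let $D=\{x_1,\dots,x_N\}$ with $N\le2d+1$. If $D$ lies in a hyperplane,
then $\vec\beta$ is not identifiable even for known $\Sigma$, by
Lemma~\ref{lem:basic}. Otherwise the space
\[
V=\bigl\{(\ell(x_1),\dots,\ell(x_N)):\ell\text{ is affine}\bigr\}
\]
has dimension $d+1$ and contains $\one$. Lemma~\ref{lem:exist} yields distinct
$v_1,v_2>0$ and affine functions $\ell_1,\ell_2$ satisfying \eqref{eq:same},
with $\ell_1$ nonconstant on $D$. Since $h_{v_1,v_2}$ is injective, $\ell_2$
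is nonconstant too. So the slopes $\beta^{(1)},\beta^{(2)}$ are nonzero, and
$v_k$ is realized by $\Sigma=v_k|\beta^{(k)}|^{-2}I$. Finally,
$\ell_1\ne\ell_2$ by Lemma~\ref{lem:basic}.
\end{proof}

\begin{corollary}
Let $d=1$ and let the error variance be unknown. In the functional model,
$\vec\beta$ is identifiable if and only if the $\Xobs_i$ take at least four
values. In the structural model, it is identifiable if and only if the support
of $\Xobs_1$ has at least four points.
\end{corollary}

For $d\ge2$, identifiability cannot be decided by counting points: the
hypersurface $\Gamma$ of Lemma~\ref{lem:indep} is infinite, lies in no
hyperplane, and is not identifying. There is, however, a sharp count for
almost all designs.

\begin{thm}\label{thm:unknown-gen}
Let $d\ge2$ and let $\Sigma$ be unknown. If $N\ge2d+5$, then almost every
design of $N$ points is identifying. If $N\le2d+4$, then there is a nonempty
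open set of designs of $N$ points that are not identifying.
\end{thm}

\begin{proof}
Apply Lemma~\ref{lem:sontag} with $r=d+2$ to
$L_0(\beta_0+\beta^\top x,\sigma^2)$, where $(\vec\beta,\sigma)\in\R^{d+2}$.
For $N\ge2d+5$ and almost every design, \eqref{eq:same} extends to $\R^d$,
which contains a star.

For the second claim, repeat the argument of Theorem~\ref{thm:known-gen} with
all $2d+4$ variables $(\ell_1,v_1,\ell_2,v_2)$ free. This is legitimate because
every pair $(\ell,v)$ with nonzero slope and $v>0$ comes from some $\Sigma$.
Lemma~\ref{lem:indep} gives $2d+4$ points of $\Gamma$ at which the Jacobian
matrix of \eqref{eq:same} is nonsingular. By the implicit function theorem,
for every nearby design \eqref{eq:same} has a solution with nonzero slopes and
$0<v_1<v_2$. For smaller $N$, delete points.
\end{proof}

\appendix

\section{Generic designs}

The first lemma is a version of Sontag's theorem \cite{Sontag}. We include the
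short proof.

\begin{lemma}\label{lem:sontag}
Let $f(x,\theta)$ be smooth on $\R^d\times\R^r$ and real analytic in $x$, and
let $N\ge2r+1$. Then almost every $(x_1,\dots,x_N)$ has the following
property: whenever $f(x_i,\theta_1)=f(x_i,\theta_2)$ for all $i$, we have
$f(\cdot,\theta_1)\equiv f(\cdot,\theta_2)$.
\end{lemma}

\begin{proof}
Put $\eta=(\theta_1,\theta_2)$ and $G(x,\eta)=f(x,\theta_1)-f(x,\theta_2)$.
Suppose that $G(\cdot,\eta)$ vanishes at $x_1,\dots,x_N$ but not identically.
Each zero has finite order, so there are multi-indices $\alpha_i$ with
\[
\partial_x^{\alpha_i}G(x_i,\eta)=0,\qquad
\nabla_x\partial_x^{\alpha_i}G(x_i,\eta)\ne0,\qquad i=1,\dots,N.
\]
For fixed $\alpha_1,\dots,\alpha_N$, these conditions define a smooth
submanifold of $\R^{dN}\times\R^{2r}$ of dimension $dN+2r-N<dN$. Its
projection to $\R^{dN}$ is a null set. There are countably many choices of the
multi-indices.
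\end{proof}

\begin{lemma}\label{lem:indep}
There exist $0<v_1<v_2$ with the following property. Let $d\ge2$, let
$\ell_1,\ell_2$ be affine functions with linearly independent slopes, and put
\[
G=L_0(\ell_1(x),v_1)-L_0(\ell_2(x),v_2),\qquad\Gamma=\{x\in\R^d:G=0\}.
\]
Then the $2d+4$ partial derivatives of $G$ in $v_1$, $v_2$, and the
coefficients of $\ell_1,\ell_2$ are linearly independent functions on $\Gamma$.
\end{lemma}

\begin{proof}
1) \emph{Reduction to eight functions.} Use affine coordinates
$(t_1,t_2,z_3,\dots,z_d)$ with $t_k=\ell_k(x)$. On $\Gamma$ the $z_j$ are free,
and $t_k=t_k(p)$ is determined by $L_0(t_k,v_k)=p$, where $0<p<1$. Put
\[
A_k(p)=L_1(t_k(p),v_k),\qquad B_k(p)=L_2(t_k(p),v_k).
\]
Up to constant factors and a change of basis, the derivatives of $G$ are the
functions $z_jA_k$ together with
\begin{equation}\label{eq:eight}
A_k,\quad t_1A_k,\quad t_2A_k,\quad B_k\qquad(k=1,2).
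\end{equation}
It is enough to show that the eight functions \eqref{eq:eight} of $p$ are
linearly independent. This property is witnessed by a nonzero determinant of
their values, so it persists under small changes of $(v_1,v_2)$. We may
therefore check it for $v_1=0$ and $v_2=\ln2$.

2) \emph{Expansions as $p\to0$.} We have
$\Lambda(t)=\e^t-\e^{2t}+\e^{3t}-\e^{4t}+\e^{4t}\Lambda(t)$. The last term and
its derivatives are $O(\e^{5t})$ on $\R$. Taking expectations and writing
$s=\sqrt2\,\e^t$, we get
\[
L_k(t,\ln2)=s-2\cdot2^ks^2+8\cdot3^ks^3-64\cdot4^ks^4+O(s^5).
\]
We invert the expansion for $k=0$, which starts as $s=p+2p^2+O(p^4)$, and
substitute. Together with the exact formulas for $v_1=0$, this gives
\begin{align*}
A_1&=p-p^2, & A_2&=p-2p^2+8p^3-104p^4+O(p^5),\\
B_1&=p-3p^2+2p^3, & B_2&=p-6p^2+40p^3-600p^4+O(p^5).
\end{align*}
Also, $t_k=\ln p-v_k/2+R_k(p)+O(p^4)$, where the $R_k$ are polynomials with
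rational coefficients.

3) \emph{Independence.} Under $p\mapsto1-p$, the functions $A_1,A_2$ are even
and the other six are odd. Clearly $A_1$ and $A_2$ are independent. Suppose
that
\[
(c_1t_1+c_2t_2)A_1+(c_3t_1+c_4t_2)A_2+c_5B_1+c_6B_2=0.
\]
The coefficients of $p\ln p$ and $p^2\ln p$ give $c_1+c_2=c_3+c_4=0$. What
remains is a relation between $(t_1-t_2)A_1$, $(t_1-t_2)A_2$, $B_1$, and $B_2$.
The determinant of their coefficients of $p,\dots,p^4$ is the value at
$\frac12\ln2$ of a quadratic polynomial with rational coefficients. Its
leading coefficient is
\[
\det\begin{pmatrix}
1&-1&0&0\\ 1&-2&8&-104\\ 1&-3&2&0\\ 1&-6&40&-600
\end{pmatrix}=-1120.
\]
Since $\ln2$ is transcendental, that value is nonzero. Hence all $c_j$ vanish.
\end{proof}

\section{The approximate symmetry}

For $v\ge0$ and a fixed $n$, put
\[
m_j(v)=\int_\R\omega^{2j}\,\e^{-v\omega^2/2}\sech(\pi\omega)\,\der\omega,
\qquad m(v)=(m_0(v),\dots,m_n(v)).
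\]
Up to constant factors, these are a Mordell integral \cite{Mordell} and its
derivatives. For the connection between $L_0$ and Mordell integrals, see
Pirjol \cite{Pirjol}. The continuation of such integrals to a sector of
opening $3\pi$ is standard; see, e.g., \cite{CDS}. The last step of the next
proof adapts the principle, due to Ramis and \'Ecalle, that Stokes jumps
respect algebraic relations (see \cite{MS}). No result of these works is
needed in the proof.

\begin{lemma}\label{lem:mordell}
Let $P$ be a nonzero complex polynomial in $n+1$ variables, and let
$\delta>0$. Then $P(m(v))$ is not $O(\e^{-\delta v})$ as $v\to+\infty$.
\end{lemma}

\begin{proof}
1) \emph{Continuation.} For $|\theta|<\pi/2$, the integral
\begin{equation}\label{eq:ray}
2\int_0^{\e^{\ii\theta}\infty}\omega^{2j}\,\e^{-v\omega^2/2}
\sech(\pi\omega)\,\der\omega
\end{equation}
is holomorphic and bounded in the sector $|\arg v+2\theta|<\pi/2$ of the
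Riemann surface of the logarithm. Indeed, $|\e^{-v\omega^2/2}|\le1$ there, and
$\sech(\pi\omega)$ decays exponentially on the ray. By Cauchy's theorem these
functions agree on the overlaps of the sectors, and each tends to $m_j(0)$ as
$v\to0$. So $m$ extends holomorphically to $|\arg v|<3\pi/2$. It is bounded
and continuous on the closed sector $|\arg v|\le5\pi/4$, vertex included.

Let $I$ be the ideal of polynomials $P$ with $P(m(v))\equiv0$.

2) \emph{If $\delta>0$, $|\phi|\le\pi$, and
$P(m(\rho\e^{\ii\phi}))=O(\e^{-\delta\rho})$ as $\rho\to\infty$, then $P\in I$.}
The function $F(\zeta)=P(m(\zeta^{5/2}))$ is bounded by some $M$ in the
half-plane $\operatorname{Re}\zeta\ge0$. It is
$O(\exp(-\delta|\zeta|^{5/2}))$ on the ray $\arg\zeta=2\phi/5$. For each
$A>0$, the function $F(\zeta)\e^{A\zeta}$ has exponential type and is bounded
on that ray and on the imaginary axis. The ray splits the half-plane into two
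angles of opening less than $\pi$. By the Phragm\'en--Lindel\"of theorem,
$F(\zeta)\e^{A\zeta}$ is bounded in both. Being bounded in the half-plane, it
is bounded by its supremum on the imaginary axis, hence by $M$. Letting
$A\to\infty$ gives $F\equiv0$.

It remains to prove that $I=\{0\}$.

3) \emph{The jump.} Let $\rho>0$. Use \eqref{eq:ray} with $\theta=\pi/3$ for
$v=\rho\e^{-\ii\pi}$, and with $\theta=-\pi/3$ for $v=\rho\e^{\ii\pi}$. In the
second integral replace $\omega$ by $-\omega$. Then
\[
m_j(\rho\e^{-\ii\pi})+m_j(\rho\e^{\ii\pi})
=2\biggl(\int_0^{\e^{\ii\pi/3}\infty}-\int_0^{\e^{2\ii\pi/3}\infty}\biggr)
\frac{\omega^{2j}\e^{\rho\omega^2/2}}{\cosh\pi\omega}\,\der\omega .
\]
Between the two rays, $\operatorname{Re}\omega^2\le-|\omega|^2/2$. Close the
contour by horizontal segments at integer heights, on which
$|\cosh\pi\omega|\ge1$. The poles inside are $\ii(l+\frac12)$, $l\ge0$, and the
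residues of $\sech(\pi\omega)$ there are $(-1)^l/(\pi\ii)$. With
$\gamma_l=-(l+\frac12)^2$, we obtain
\begin{equation}\label{eq:jump}
m(\rho\e^{-\ii\pi})+m(\rho\e^{\ii\pi})=\Theta(\e^{-\rho/8}),\qquad
\Theta(q)=4\sum_{l=0}^\infty(-1)^lq^{(2l+1)^2}(1,\gamma_l,\dots,\gamma_l^n).
\end{equation}
The series converges for $|q|<1$.

4) \emph{There are no relations.} Let $Z\subset\C^{n+1}$ be the zero set of
$I$. It contains $m(1)$, so it is nonempty. For $P\in I$, expand
\[
P(\Theta(q)-y)=\sum_{k\ge0}P_k(y)\,q^k ,\qquad |q|<1.
\]
The $P_k$ are polynomials. As $q\to0$, the remainder after the term $q^k$ is
$O(|q|^{k+1})$, uniformly for bounded $y$. By \eqref{eq:jump}, the sum
vanishes for $q=\e^{-\rho/8}$ and $y=m(\rho\e^{-\ii\pi})$. If $k$ were the
least index with $P_k\notin I$, we would get
$P_k(m(\rho\e^{-\ii\pi}))=O(\e^{-\rho/8})$, contrary to part 2). Thus all $P_k$
belong to $I$, and so $\Theta(q)-Z\subset Z$ for $|q|<1$.

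The case $q=0$ gives $-Z=Z$. Hence $Z+\Theta(q)\subset Z$. For $P\in I$ and
$y\in Z$, the polynomial $t\mapsto P(y+t\Theta(q))$ vanishes at all positive
integers, and therefore on $\C$. It follows that $Z$ is invariant under
translations by the complex linear span of the values of $\Theta$. This span
contains the Taylor coefficients of $\Theta$, hence all the vectors
$(1,\gamma_l,\dots,\gamma_l^n)$. By the Vandermonde determinant it is
$\C^{n+1}$. So $Z=\C^{n+1}$ and $I=\{0\}$.
\end{proof}

\begin{lemma}\label{lem:sym}
For each $n\ge1$ there exist a constant $C$, a real function $\alpha(v)$, and
a bounded function $c(v)=(c_1(v),\dots,c_n(v))\in\R^n$ such that, for $v\ge0$
and $-1\le z\le1$,
\[
\Bigl|h_{v,0}\bigl(z-\tfrac v2\bigr)-\alpha(v)-\tfrac z2
-\sum_{j=1}^nc_j(v)z^{2j}\Bigr|\le C\bigl(|z|^{2n+1}+\e^{-v/8}\bigr).
\]
Moreover, for every nonzero polynomial $Q$ and every $\delta>0$, there are
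arbitrarily large $v$ with $|Q(c(v))|\ge\e^{-\delta v}$.
\end{lemma}

\begin{proof}
Let $\xi\sim N(0,v)$. We use the identities
\begin{gather*}
\Lambda(t)=\tfrac12\e^{t/2}\sech(t/2),\qquad
\ME\bigl[\e^{\xi/2}f(\xi)\bigr]=\e^{v/8}\ME f(\xi+v/2),\\
\sech(t/2)=\int_\R\cos(\omega t)\sech(\pi\omega)\,\der\omega,
\end{gather*}
where $f$ is any bounded continuous function. They give
$L_0(z-\frac v2,v)=\frac12\e^{z/2-v/8}H(z,v)$ with
\[
H(z,v)=\ME\sech\frac{z+\xi}2
=\int_\R\cos(\omega z)\,\e^{-v\omega^2/2}\sech(\pi\omega)\,\der\omega .
\]
Since $0<H\le1$, for $|z|\le1$ we have
$L_0(z-\frac v2,v)\le\frac12\e^{1/2}\e^{-v/8}$, and $\frac12\e^{1/2}<1$. Now
$h_{v,0}=\ln L_0(\cdot,v)-\ln(1-L_0(\cdot,v))$. Therefore, uniformly in
$|z|\le1$ and $v\ge0$,
\[
h_{v,0}\bigl(z-\tfrac v2\bigr)=\alpha(v)+\tfrac z2+\psi_v(z)+O(\e^{-v/8}),
\qquad \psi_v(z)=\ln\frac{H(z,v)}{m_0(v)},
\]
where $\alpha(v)=\ln(m_0(v)/2)-v/8$. The function $\psi_v$ is even, and
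$\psi_v(0)=0$.

The function $\sech(\pi\omega)$ is a probability density with variance $1/4$.
Since $\omega^{2j}$ increases and $\e^{-v\omega^2/2}$ decreases with
$|\omega|$, Chebyshev's covariance inequality gives
$m_j(v)/m_0(v)\le m_j(0)$. So every $z$-derivative of $H/m_0$ is bounded
uniformly in $v$, and $H/m_0\ge1-z^2/8$. Hence every derivative of $\psi_v$ is
bounded on $[-1,1]$ uniformly in $v$. Let $c_j(v)$ be the Taylor coefficient
of $z^{2j}$ in $\psi_v$. Taylor's formula proves the first claim.

Expanding the logarithm, we find that
\[
c_j=\frac{(-1)^j}{(2j)!}\,\frac{m_j}{m_0}
+\Bigl(\text{a polynomial in }\frac{m_1}{m_0},\dots,\frac{m_{j-1}}{m_0}\Bigr).
\]
This triangular substitution is invertible, so $Q(c)$ is a nonzero polynomial
in the ratios $m_j/m_0$. If $k$ is its degree, then
$m_0(v)^kQ(c(v))=P(m(v))$ for a nonzero polynomial $P$. As $0<m_0\le1$, we get
$|Q(c(v))|\ge|P(m(v))|$. The second claim follows from
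Lemma~\ref{lem:mordell}.
\end{proof}

\section{An inequality for even polynomials}

Recall that $g_c(z)=\sum_{j=1}^nc_jz^{2j}$.

\begin{lemma}\label{lem:key}
Let $V\subset\R^N$ be a subspace of dimension $d+1\ge2$ that contains $\one$
and satisfies \eqref{eq:sparse} for every partition subspace $E$. Let
$W=\{w\in V:\sum_iw_i=0\}$, and let $T$ be a linear map on $\R^N$ with kernel
$V$. Then there exist $n\ge1$ and a nonzero real polynomial $Q$ on $\R^n$ with
the following property. For every bounded set $B\subset\R^n$ there is $C>0$
such that
\[
|Q(c)|\,|w|^{2n}\le C\bigl(|Tg_c(w)|+|w|^{2n+1}\bigr),
\qquad c\in B,\quad w\in W,\quad|w|\le1.
\]
\end{lemma}

\begin{proof}
The subscript $\C$ denotes complexification. The \emph{type} of $w\in W_\C$ is
the list of all relations $w_i=w_{i'}$ and $w_i=-w_{i'}$ that it satisfies.
There are finitely many types.

1) \emph{A dimension count for one type.} Fix $w\in W_\C$, and let
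$U\subset W$ be the real subspace defined by the relations of its type. Let
$E$ be the subspace of the partition by the values of $w_i^2$, and put
$k=\dim E$. We claim that
\begin{equation}\label{eq:count}
\dim U\le k-\dim(V\cap E).
\end{equation}
Call a block of this partition \emph{mixed} if $w$ takes two different,
necessarily opposite, values on it. Let $j$ be the number of mixed blocks.
Splitting each mixed block according to the value of $w$ gives a partition
subspace $E^+$ of dimension $k+j$. Merging all mixed blocks into one gives a
partition subspace $E^-$ of dimension at most $k-j+1$. The vectors of
$U\cap E$ vanish on the mixed blocks. Hence
\[
U+(V\cap E)\subset V\cap E^+,\qquad (U\cap E)\oplus\R\one\subset V\cap E^- .
\]
Applying \eqref{eq:sparse} to $E^+$ and $E^-$, we get
\begin{align*}
\dim U+\dim(V\cap E)&=\dim\bigl(U+(V\cap E)\bigr)+\dim(U\cap E)\\
&\le\frac{k+j+1}2+\frac{k-j+2}2-1=k+\frac12 .
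\end{align*}
The left-hand side is an integer, so \eqref{eq:count} follows.

2) \emph{For some even complex polynomial $g$, the equation $Tg(w)=0$ has
finitely many solutions in $W_\C$.} Let $\mathcal G$ be the space of even
complex polynomials of degree at most $2N$. Consider the algebraic set
\[
\mathcal Z=\{(w,g)\in W_\C\times\mathcal G:g(w)\in V_\C\}.
\]
For $w$ as in part 1), Lagrange interpolation at the $k$ distinct numbers
$w_i^2$ shows that $g\mapsto g(w)$ maps $\mathcal G$ onto $E_\C$. So the fibre
of $\mathcal Z$ over $w$ is a subspace of $\mathcal G$ of codimension
$k-\dim(V\cap E)$, which is at least $\dim U$ by \eqref{eq:count}. The vectors
of the same type as $w$ form a Zariski open subset of $U_\C$. Thus the part of
$\mathcal Z$ over each type has dimension at most $\dim\mathcal G$, and
$\dim\mathcal Z\le\dim\mathcal G$. By the theorem on the dimension of fibres,
the fibre of $\mathcal Z$ over a generic $g\in\mathcal G$ is finite. Fix such
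a $g$. Since $T\one=0$, we may assume that $g(0)=0$.

3) \emph{Passing to indeterminate coefficients.} Let $y=(y_1,\dots,y_d)$ be
orthonormal coordinates on $W$, and let $\mathfrak m$ denote the ideal that
they generate. By part 2) and the Nullstellensatz, the quotient of $\C[y]$ by
the components of $Tg(w)$ has a finite dimension $\mu$. Take
$n=\max(N,\mu)$, so that $g=g_{c^0}$ for some $c^0\in\C^n$.

For a field $K\supset\R$ and $c\in K^n$, let $J_c\subset K[y]$ be the ideal
generated by the components of $Tg_c(w)$. Put
\[
R(K,c)=K[y]/(J_c+\mathfrak m^{2n+1}).
\]
The image of $J_c$ in $K[y]/\mathfrak m^{2n+1}$ is spanned by the products of
the generators with the monomials of degree at most $2n$. So $\dim_KR(K,c)$ is
a constant minus the rank of a fixed matrix whose entries are real linear
forms in $c$. The rank cannot increase when indeterminates are specialized.
Hence, for the field $K=\R(c_1,\dots,c_n)$ of rational functions in
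indeterminates $c_j$,
\[
\dim_KR(K,c)\le\dim_\C R(\C,c^0)\le\mu\le2n.
\]
The image of $\mathfrak m$ in $R(K,c)$ is nilpotent, so its powers decrease
strictly until they vanish. Therefore
$\mathfrak m^{2n}\subset J_c+\mathfrak m^{2n+1}$ in $K[y]$.

4) \emph{The inequality.} Apply the last inclusion to
$|w|^{2n}=(y_1^2+\dots+y_d^2)^n$ and clear the denominators. We obtain an
identity of real polynomials
\[
Q(c)\,|w|^{2n}=\sum_iM_i(c,y)\,\bigl(Tg_c(w)\bigr)_i+M(c,y),
\]
where $Q\ne0$ and every term of $M$ has degree at least $2n+1$ in $y$. For
$c\in B$ and $|w|\le1$, the $M_i$ are bounded and $M=O(|w|^{2n+1})$. This
proves the lemma.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Burr} Burr, D.: On errors-in-variables in binary regression---Berkson
case. J. Amer. Statist. Assoc. \textbf{83}, 739--743 (1988)

\bibitem{CRSC} Carroll, R.J., Ruppert, D., Stefanski, L.A., Crainiceanu, C.M.:
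Measurement Error in Nonlinear Models: A Modern Perspective, 2nd edn.
Chapman \& Hall/CRC, Boca Raton (2006)

\bibitem{CDS} Costin, O., Dunne, G.V., Saraeb, A.: Resurgent rigidity of mock
theta functions: uniqueness and natural boundary crossing. arXiv:2609.40276
(2026)

\bibitem{Duan} Duan, R., Ning, Y., Shi, J., Carroll, R.J., Cai, T., Chen, Y.:
On the global identifiability of logistic regression models with misclassified
outcomes. arXiv:2103.12846 (2021)

\bibitem{Hatcher} Hatcher, A.: Algebraic Topology. Cambridge University Press,
Cambridge (2002)

\bibitem{Kuech} K\"uchenhoff, H.: The identification of logistic regression
models with errors in the variables. Statist. Papers \textbf{36}, 41--47 (1995)

\bibitem{MS} Mitschi, C., Sauzin, D.: Divergent Series, Summability and
Resurgence I. Lecture Notes in Math., vol.~2153. Springer (2016)

\bibitem{Mordell} Mordell, L.J.: The definite integral
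$\int_{-\infty}^{\infty}\frac{e^{ax^2+bx}}{e^{cx}+d}\,dx$ and the analytic
theory of numbers. Acta Math. \textbf{61}, 323--360 (1933)

\bibitem{Pirjol} Pirjol, D.: The logistic-normal integral and its
generalizations. J. Comput. Appl. Math. \textbf{237}, 460--469 (2013)

\bibitem{Sh12} Shklyar, S.V.: Logistic regression with homoscedastic
errors---A Berkson model. Theory Probab. Math. Statist. \textbf{85}, 169--180
(2012)

\bibitem{Sh15} Shklyar, S.: Identifiability of logistic regression with
homoscedastic error: Berkson model. Mod. Stoch. Theory Appl. \textbf{2}(2),
131--146 (2015). arXiv:1508.02841

\bibitem{Sontag} Sontag, E.D.: For differential equations with $r$ parameters,
$2r+1$ experiments are enough for identification. J. Nonlinear Sci.
\textbf{12}, 553--583 (2002)

\end{thebibliography}
\end{document}
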